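# Dimension Lower Bounds for Secret Sharing from Arbitrarily Correlated Gaussian Random Variables and One-Way Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider secret sharing when a dealer and $L$ participants observe jointly Gaussian vectors and the dealer sends a single public message. Rana, Chou, and Kwon found the secret capacity for scalar observations. We ask how large the observations must be for the capacity to be positive at all, when the non-singular covariance matrix may be designed freely for the access structure. Let $k$ be the dimension observed by the dealer and $D$ the total dimension observed by the participants. Our main result gives, for each $\epsilon\in(0,1)$ and all large $L$, an explicit access structure that has a perfect scheme with one-bit shares, but has secret capacity exactly zero for every Gaussian source with $k\le L^{1-\epsilon}$ and $D\le 2^{cL^{\epsilon/12}}$, where $c>0$ is a constant. We also determine the worst-case trade-off between $k$ and $D$ up to a logarithmic factor in the exponent. For $k=\lfloor(1/2-\epsilon)L\rfloor$ with fixed $\epsilon\in(0,1/2)$, the required $D$ lies between $2^{\epsilon L-o(L)}$ and $2^{O(\epsilon\log(1/\epsilon))L}$.

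## I. Introduction

A secret-sharing scheme [1], [2] lets designated coalitions of participants recover a secret and hides it from all other coalitions. Classical schemes deliver the shares over private channels. These channels can be replaced by channel noise [3], or by correlated observations together with public communication [4]–[6].

Rana, Chou, and Kwon [4] gave the secret capacity in closed form when every party observes one component of a Gaussian vector. They pointed out that their shares grow linearly with the secret for any access structure, whereas the best known classical schemes may need exponentially long shares. This comparison presupposes a source with positive capacity. One may hope to always obtain such a source by correlating the noises suitably, or by giving the parties several antennas.

In this paper, we show that this hope fails unless the dimensions are very large. Our converses concern one-way communication, at any rate. They place no restriction on signal-to-noise ratios, condition numbers, or the precision of the covariance matrix.

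Our approach has two parts. First, a trace argument shows that among any $2k$ coalitions, one estimates the dealer's $k$-dimensional observation no better than the union of the others. This yields a fixed matrix inequality that is satisfied by many authorized sets and by no unauthorized set. Second, we show that no such inequality can distinguish inconsistent from consistent systems of parity equations unless $D$ is very large. The inequality may hold with an arbitrarily small margin, and we remove this difficulty by a change of coordinates that preserves an indefinite form.

The works [3]–[6], and [7] for key agreement from vector Gaussian sources, compute rates for a given source or channel. Our bounds hold for all Gaussian sources of given dimensions, and the closest earlier bounds come from complexity theory. If $k=1$ and authorized sets must recover the dealer's variable exactly, one obtains monotone span programs over $\mathbb R$. Exponential lower bounds for these are known by counting [8] and for explicit functions [9], including parity systems [10]. If $k=1$ and the estimation errors of authorized and unauthorized sets differ by a constant factor, one essentially obtains the approximate monotone span programs of Jeffery [11], who proved an explicit bound of $2^{(\log L)^{2-o(1)}}$. Sheshadri [12] proved exponential lower bounds for monotone circuits of span programs and linear programs, with the bit length of the linear programs included in the cost. These results do not decide whether a Gaussian capacity is zero. A positive capacity needs no margin, and a vector dealer may use a different direction for each pair of coalitions.

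Several of our tools are borrowed. We use the rank method [13], [9], Grigoriev's signed weights for parity contradictions [14], and restriction to a spread family [15]. These tools are combined in [12] with a moment bound and a multiplication by the product of all table entries read, and Section V-D follows the same pattern with matrix-valued tests. Our change of coordinates is a matrix form of Hersch's centering argument [16], used here as Forster [17] uses his normalization. The counting of sign patterns is in the spirit of [8].

Our contributions are the following. (i) We give an explicit access structure for which a binary source achieves secret rate one without communication, while every Gaussian source with $k\le L^{1-\epsilon}$ and $D\le2^{cL^{\epsilon/12}}$ has capacity zero. (ii) We prove that for every $k\le L/2$ some access structure requires $k+\log D\ge L/2-O(\log L)$. (iii) We construct sources that match the exponent in (ii) up to a factor $O(\log(1/\epsilon))$ when $k=\lfloor(1/2-\epsilon)L\rfloor$.

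Sections II and III contain the notation and the model. Section IV states the results, which are proved in Sections V and VI. Section VII concludes.

## II. Notation

Write $[a]\triangleq\{1,\dots,a\}$. Logarithms are in base 2, and $h_b$ is the binary entropy function. For symmetric matrices, $A\succeq B$ (respectively $A\succ B$) means that $A-B$ is positive semidefinite (respectively positive definite). The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The orthogonal projection onto a subspace $V$ is $P_V$. For $z\in\{\pm1\}^{\mathcal F}$ and $\mathcal J\subseteq\mathcal F$, let $\chi_{\mathcal J}(z)\triangleq\prod_{e\in\mathcal J}z_e$. A real function $q$ on $\{\pm1\}^{\mathcal F}$ has the Fourier expansion $q=\sum_{\mathcal J}\hat q(\mathcal J)\chi_{\mathcal J}$.

## III. Problem Statement

We use the model of [4] with vector observations. A *Gaussian source* is a zero-mean Gaussian vector $(X,Y_1,\dots,Y_L)$ with non-singular covariance matrix, where $X\in\mathbb R^k$, $Y_l\in\mathbb R^{d_l}$, and $k,d_l\ge1$. Its *dealer dimension* is $k$, and its *participant dimension* is $D\triangleq\sum_l d_l\ge L$. The setting of [4] is $k=1$, $D=L$.

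An access structure $\mathbb A$ is a family of subsets of $[L]$ that is closed under supersets, contains $[L]$, and does not contain $\emptyset$. Its members are the authorized sets, and the remaining subsets form $\mathbb U$. For $\mathcal B\subseteq[L]$, let $Y_{\mathcal B}\triangleq(Y_l)_{l\in\mathcal B}$.

**Definition 1.** In a strategy of length $n$, the parties observe $n$ independent samples of the source. From $X^n$ and private randomness, the dealer forms a secret $S\in\mathcal S\triangleq[\lceil2^{nR_s}\rceil]$ and a public message $M$ with $H(M)\le nR_p$. Each $\mathcal A\in\mathbb A$ forms an estimate $\widehat S(\mathcal A)$ from $(M,Y^n_{\mathcal A})$.

**Definition 2.** The secret capacity $C_s(\mathbb A,R_p)$ is the supremum of the rates $R_s$ for which there are strategies such that
$$\max_{\mathcal A\in\mathbb A}\mathbb P[\widehat S(\mathcal A)\ne S],\qquad \max_{\mathcal U\in\mathbb U}I(S;M,Y_{\mathcal U}^n),\qquad \log|\mathcal S|-H(S)$$
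all vanish as $n\to\infty$. The source *supports* $\mathbb A$ if $C_s(\mathbb A,R_p)>0$ for some $R_p\in(0,\infty]$.

Let $\Sigma_{\mathcal B}$ be the conditional covariance matrix of $X$ given $Y_{\mathcal B}$. The following criterion rests on standard arguments, which are given in Appendix A.

**Lemma 1.** A Gaussian source supports $\mathbb A$ if and only if
$$\Sigma_{\mathcal A}\not\succeq\Sigma_{\mathcal U}\quad\text{for all }\mathcal A\in\mathbb A,\ \mathcal U\in\mathbb U.\tag{1}$$
In that case, $C_s(\mathbb A,R_p)>0$ for every $R_p>0$.

Let $\mathcal H$ be the span of all components of the source, with inner product $\langle u,w\rangle\triangleq\mathbb E[uw]$. Let $V_{\mathcal B}\subseteq\mathcal H$ be the span of the components of $Y_{\mathcal B}$. Then $\theta^T\Sigma_{\mathcal B}\theta$ is the squared distance from $\theta^TX$ to $V_{\mathcal B}$.

## IV. Main Results

### A. Results for parity access structures

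For $m\ge1$ and $N\ge3$, the access structure $\mathbb A_{m,N}$ is defined as follows. There are $m$ blocks, each with its own unknowns $t_1,\dots,t_N\in\{\pm1\}$. A block has one participant for each equation $t_at_bt_c=\sigma$, where $a<b<c$ and $\sigma\in\{\pm1\}$. Thus $L=2m\binom N3$. A set is authorized if, in at least one block, its equations have no common solution.

This structure has a well-known perfect scheme with one-bit shares. Draw the unknowns of all blocks and a bit $S\in\{0,1\}$ uniformly, and give the share $t_at_bt_c\,\sigma^S$ to the participant $(a,b,c,\sigma)$. An inconsistent system contains equations whose product reads $1=-1$, and the product of their shares is $(-1)^S$. If a system has a solution $t^\star$, then $(t,S)$ and $(t\cdot t^\star,1-S)$ give it the same shares. Hence the binary source with $X=S$ achieves secret rate one without communication.

**Theorem 1.** There is a constant $c>0$ such that, for all $m$ and $N$, every Gaussian source with
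$$k\le m/2\qquad\text{and}\qquad D\le2^{cN^{1/4}}$$
has $C_s(\mathbb A_{m,N},R_p)=0$ for every $R_p\in[0,\infty]$.

*Proof.* See Section V. ∎

**Corollary 1.** There is a constant $c'>0$ with the following property. For every $\epsilon\in(0,1)$ and all large $L$, some explicit access structure on $L$ participants has a perfect scheme with one-bit shares and is supported by no Gaussian source with $k\le L^{1-\epsilon}$ and $D\le2^{c'L^{\epsilon/12}}$. The same statement holds for the range $k\le L/(\log L)^{24}$, $D\le L^{c'\log L}$.

*Proof.* For the first range, take $m=2\lceil L^{1-\epsilon}\rceil$ and $N=\lfloor(L^\epsilon/2)^{1/3}\rfloor$. For the second, take $N=\lfloor(\log L)^8\rfloor$ and $m=\lfloor3L/N^3\rfloor$. Add participants that play no role until there are $L$. By Lemma 1, a source that supports the padded structure restricts to one that supports $\mathbb A_{m,N}$. ∎

In particular, for these structures the capacity formula of [4, Theorem 1] is zero for every covariance matrix.

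### B. Results for general access structures

Let $D^\star(L,k)$ be the least $D$ such that each access structure on $L$ participants is supported by a Gaussian source with dealer dimension at most $k$ and participant dimension at most $D$. The source may depend on the structure.

**Theorem 2.** For all $1\le k\le L/2$,
$$\log D^\star(L,k)\ge\frac L2-k-\frac32\log L-O(1),\tag{2}$$
with an absolute implied constant. For fixed $\epsilon\in(0,1/2)$ and $k=\lfloor(1/2-\epsilon)L\rfloor$,
$$\epsilon-o(1)\le\frac1L\log D^\star(L,k)\le h_b\big(\min\{16\epsilon,\tfrac12\}\big)+o(1).\tag{3}$$
At the two ends, $D^\star(L,1)\le L2^L$, and $D^\star(L,k)=L$ for $k>L/2$.

*Proof.* See Section VI. ∎

The last two statements show that Theorem 1 needs a bound on both dimensions, and that the exponent $1-\epsilon$ in Corollary 1 cannot be raised to $1$. The next example shows why the converses must account for correlated noises.

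**Example 1.** Let the minimal authorized sets be $\{1,2\}$ and $\{3,4\}$, and let $k=1$. If the $Y_l$ are independent given $X$, then
$$\Sigma_{\{1,2\}}^{-1}+\Sigma_{\{3,4\}}^{-1}=\Sigma_{\{1,3\}}^{-1}+\Sigma_{\{2,4\}}^{-1},$$
so (1) fails for every $D$. Now let $X,Z,Z'$ be independent standard Gaussians. The four observations $Z$, $X-Z$, $Z'$, $X-Z'$, each perturbed by a small independent noise, satisfy (1).

## V. Proof of Theorem 1

We first prove a comparison lemma. We then use it to reduce Theorem 1 to a statement about one block and one fixed matrix inequality.

### A. Comparison of coalitions

**Lemma 2.** For every Gaussian source with dealer dimension $k$ and all $\mathcal B_1,\dots,\mathcal B_{2k}\subseteq[L]$, there is an $i\in[2k]$ such that $\Sigma_{\mathcal B_i}\succeq\Sigma_{\bigcup_{j\ne i}\mathcal B_j}$.

*Proof.* Suppose not, and let $V_X$ be the span of the components of $X$. For each $i$, some $u_i\in V_X$ is strictly closer to $V_{\mathcal B_i}$ than to $\sum_{j\ne i}V_{\mathcal B_j}$. Let $a_i\triangleq P_{V_{\mathcal B_i}}u_i$ and $W_i\triangleq\operatorname{span}\{a_j:j\ne i\}$. Then
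$$\|P_{\mathbb Ra_i}u_i\|=\|a_i\|>\|P_{W_i}u_i\|.\tag{4}$$
Hence $a_i\notin W_i$, and the $a_i$ form a basis of their span $W$. Let $(b_i)$ be the dual basis in $W$, and let $P$ be the orthogonal projection of $W$ onto $P_WV_X$. We have
$$\sum_{i=1}^{2k}\langle Pa_i,b_i\rangle=\operatorname{tr}P\le k.\tag{5}$$

Fix $i$, and let $a,b,u$ be the unit vectors along $a_i$, $b_i$, $P_Wu_i$. Since $b$ spans the orthogonal complement of $W_i$ in $W$, (4) gives $\langle u,a\rangle^2+\langle u,b\rangle^2>1$. Since $Pu=u$, the Gram matrix $G$ of $(Pa,Pb)$ has an eigenvalue larger than one. The $2\times2$ matrix $I-G$ then has a negative eigenvalue and a non-negative diagonal, so its determinant is negative. This means that
$$\langle Pa,b\rangle^2>\|a-Pa\|^2\,\|b-Pb\|^2\ge\langle a-Pa,b\rangle^2.$$
Since $\langle a_i,b_i\rangle=1$, the number $\tau\triangleq\langle Pa_i,b_i\rangle$ satisfies $\tau^2>(1-\tau)^2$, that is, $\tau>1/2$. This holds for all $i$ and contradicts (5). ∎

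### B. Random authorized and unauthorized sets

Let $r$ be the largest multiple of $3$ with $1600r^4\le N$, and set $\lambda\triangleq1600r^3$. Since $D\ge2$, a sufficiently small $c$ makes the theorem vacuous for bounded $N$. We may therefore assume that $r$ is larger than any given constant and that
$$2k\le m\le D\le2^{r/400}.\tag{6}$$

By [18], for every large even $\nu$ there is a simple cubic graph on $\nu$ vertices in which every vertex set $\mathcal W$ with $|\mathcal W|\le\nu/2$ satisfies
$$|\partial\mathcal W|\ge|\mathcal W|/6,\tag{7}$$
where $\partial\mathcal W$ is the set of edges leaving $\mathcal W$. Take $\nu=2r/3$, so that the edge set $\mathcal E$ has size $r$. Fix signs $\sigma_v$ on the vertices with $\prod_v\sigma_v=-1$, and define
$$g_v(z)\triangleq\sigma_v\prod_{e\ni v}z_e,\qquad z\in\{\pm1\}^{\mathcal E}.$$

In a given block, index $r\lambda\le N$ of the unknowns by $\mathcal E\times[\lambda]$. We use two kinds of sets.

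- For a *labeling* $x\in[\lambda]^{\mathcal E}$, let $\mathcal A_x$ consist of the equations $\prod_{e\ni v}t_{(e,x_e)}=\sigma_v$, one for each vertex $v$. Their product reads $1=-1$, so $\mathcal A_x$ is authorized.
- For a *table* $y\in\{\pm1\}^{\mathcal E\times[\lambda]}$, let $\mathcal U_y$ consist of all equations in these unknowns that $t=y$ satisfies. A union of such sets, at most one per block, is unauthorized.

Let $z(x,y)\triangleq(y_{(e,x_e)})_{e\in\mathcal E}$. A participant $l$ that lies in some $\mathcal A_x$ determines its vertex $v(l)$, and
$$l\in\mathcal A_x\setminus\mathcal U_y\ \Longrightarrow\ g_{v(l)}(z(x,y))=-1.\tag{8}$$

### C. Reduction to one matrix inequality

Let $\Gamma\succ0$ be a $k\times k$ matrix such that $\Sigma_\emptyset-\Gamma$ is non-singular. Call a set $\mathcal B$ *accurate* if $\Sigma_{\mathcal B}\prec\Gamma$.

**Proposition 1.** Let $r$ be large and $k,D\le2^r$. For every such $\Gamma$, every block, and every $\mathcal B\subseteq[L]$, a uniform labeling $x$ and a uniform table $y$ of that block satisfy
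$$\mathbb P[\mathcal B\cup\mathcal U_y\text{ is accurate}]\ge\mathbb P[\mathcal B\cup\mathcal A_x\text{ is accurate}]-2^{-r/100}.\tag{9}$$

We deduce Theorem 1 from this proposition. Suppose that the source supports $\mathbb A_{m,N}$. In each block $j\in[2k]$, draw an independent uniform labeling, and call the resulting authorized set $\mathcal A^j$. By Lemma 2, there is a fixed $i$ for which $\Sigma_{\mathcal A^i}\succeq\Sigma_{\bigcup_{j\ne i}\mathcal A^j}$ has probability at least $1/(2k)$. Fix a value of $\mathcal A^i$ for which the conditional probability is also at least $1/(2k)$.

By Lemma 1, $\Sigma_{\mathcal A^i}-\Sigma_{\mathcal U}$ has a negative eigenvalue for every $\mathcal U\in\mathbb U$. Choose $\Gamma\triangleq\Sigma_{\mathcal A^i}+\eta I$, where $\eta>0$ is small enough that each $\Gamma-\Sigma_{\mathcal U}$ keeps a negative eigenvalue and $\Sigma_\emptyset-\Gamma$ is non-singular. Then no unauthorized set is accurate, while $\bigcup_{j\ne i}\mathcal A^j$ is accurate with probability at least $1/(2k)$.

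Replace the sets $\mathcal A^j$, $j\ne i$, one at a time, by sets $\mathcal U_y$ with independent uniform tables in the same blocks. By (9), applied conditionally on the other blocks, each replacement lowers the probability of being accurate by at most $2^{-r/100}$. The final union is unauthorized. Hence $1/(2k)\le2k\cdot2^{-r/100}$, which contradicts (6). ∎

### D. Proof of Proposition 1

We need two lemmas, proved in Appendices B and C. The first turns the matrix inequality into a bounded matrix whose columns have mean one, however small the margin is.

**Lemma 3.** Let $(\mathcal B_x)$ be a finite non-empty family of accurate sets, and let $(\mathcal B'_y)$ be a finite non-empty family of sets that are not accurate. There are matrices $C_x$ of a common size with at most $k$ columns, and vectors $\theta_y,\omega_y$, such that
$$\sum_xC_x=0,\qquad\|C_x\|\le1,\qquad\|\theta_y\|=1,\qquad\|\omega_y\|\le1,$$
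$$\Phi(x,y)\triangleq1-\omega_y^TC_x\theta_y=\sum_{l=1}^L\Phi_l(x,y).$$
Here each matrix $\Phi_l$ has rank at most $kd_l$, and $\Phi_l(x,y)=0$ unless $l\in\mathcal B_x\setminus\mathcal B'_y$.

**Lemma 4.** Let $r$ be large, let $\mathcal I\subseteq\mathcal E$ satisfy $|\mathcal I|\le r/100$, and let $\mathcal F\triangleq\mathcal E\setminus\mathcal I$. There are $\zeta\in\{\pm1\}^{\mathcal I}$ and $q:\{\pm1\}^{\mathcal F}\to\mathbb R$ such that:

1. $\hat q(\emptyset)=1$, and $|\hat q(\mathcal J)|\le1$ for all $\mathcal J$;
2. for every vertex $v$, the Fourier expansion of $(1-g_v(\zeta,\cdot))\,q$ contains only sets of size at least $r/100$.

*1) Restriction step.* Let $\mathcal X_0$ be the set of labelings for which $\mathcal B\cup\mathcal A_x$ is accurate, and let $\alpha\triangleq|\mathcal X_0|/\lambda^r$. We may assume that $\alpha\ge2^{-r/100}$. Choose $\mathcal I\subseteq\mathcal E$ and $a\in[\lambda]^{\mathcal I}$, with $|\mathcal I|$ as large as possible, such that
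$$\mathcal X\triangleq\{x\in\mathcal X_0:x_{\mathcal I}=a\}\quad\text{satisfies}\quad|\mathcal X|\ge(2/\lambda)^{|\mathcal I|}|\mathcal X_0|.$$
The empty set qualifies, so this choice exists. With $\mathcal F\triangleq\mathcal E\setminus\mathcal I$,
$$\lambda^{|\mathcal F|}\ge|\mathcal X|\ge2^{|\mathcal I|}\alpha\lambda^{|\mathcal F|}.\tag{10}$$
Thus $2^{-|\mathcal I|}\ge\alpha$ and $|\mathcal I|\le r/100$. By maximality, a uniform $x\in\mathcal X$ satisfies
$$\mathbb P[x_{\mathcal J}=b]\le(2/\lambda)^{|\mathcal J|}\quad\text{for all }\mathcal J\subseteq\mathcal F,\ b\in[\lambda]^{\mathcal J}.\tag{11}$$

Take $\zeta$ and $q$ from Lemma 4. Let $\mathcal Y$ be the set of tables with $y_{(e,a_e)}=\zeta_e$ for all $e\in\mathcal I$. Call $y\in\mathcal Y$ *bad* if $\mathcal B\cup\mathcal U_y$ is not accurate, and let $\beta$ be the fraction of bad tables in $\mathcal Y$. The left side of (9) is at least $2^{-|\mathcal I|}(1-\beta)\ge\alpha-\beta$. It therefore suffices to derive a contradiction from $\beta\ge4^{-r}$.

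From now on, $x\in\mathcal X$ and $y\in\mathcal Y$ are uniform and independent. Then $z_{\mathcal I}(x,y)=\zeta$, and the table entries $y_{(e,b)}$ with $e\in\mathcal F$ are independent uniform signs. Apply Lemma 3 to the sets $\mathcal B\cup\mathcal A_x$ for $x\in\mathcal X$ and the sets $\mathcal B\cup\mathcal U_y$ for bad $y$. Extend $\Phi$ and the $\Phi_l$ by zero to the other $y\in\mathcal Y$. Define $\Psi(x,y)\triangleq q(z_{\mathcal F}(x,y))$. We bound $\mathbb E[\Psi\Phi]$ from both sides.

*2) Lower bound on the correlation.* For non-empty $\mathcal J\subseteq\mathcal F$, let
$$Z_{\mathcal J}(y)\triangleq\mathbb E_x[\chi_{\mathcal J}(z(x,y))\,C_x].$$
For independent copies $x^1,\dots,x^{2r}$ of $x$, let $\Omega$ be the event that, for each $e\in\mathcal J$, the labels $x^1_e,\dots,x^{2r}_e$ can be split into pairs of equal labels. Then
$$\begin{aligned}\mathbb E_y\|Z_{\mathcal J}\|^{2r}&\le\mathbb E_y\operatorname{tr}\big[(Z_{\mathcal J}^TZ_{\mathcal J})^r\big]\\&=\mathbb E_{x^1,\dots,x^{2r}}\Big[\operatorname{tr}\big(C_{x^1}^TC_{x^2}\cdots C_{x^{2r-1}}^TC_{x^{2r}}\big)\ \mathbb E_y\prod_{i=1}^{2r}\chi_{\mathcal J}(z(x^i,y))\Big]\\&\overset{(a)}\le k\,\mathbb P[\Omega]\overset{(b)}\le k\,(2r)^{r|\mathcal J|}(2/\lambda)^{r|\mathcal J|}=k\,(20r)^{-2r|\mathcal J|}.\end{aligned}$$
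Here $(a)$ holds because the inner expectation is the indicator of $\Omega$ and the trace has absolute value at most $k$. For $(b)$, fix one of at most $(2r)^r$ pairings for each $e\in\mathcal J$, and reveal $x^1,x^2,\dots$ in order. Each $x^i$ must take prescribed values on the edges for which $i$ is the later member of its pair. There are $r|\mathcal J|$ prescribed values in total, and (11) applies to each $x^i$.

Let
$$Z(y)\triangleq\mathbb E_x[(\Psi-1)C_x]=\sum_{\mathcal J\ne\emptyset}\hat q(\mathcal J)Z_{\mathcal J}(y).$$
By Minkowski's inequality and $k\le2^r$,
$$\big(\mathbb E_y\|Z\|^{2r}\big)^{1/(2r)}\le\sqrt2\,\Big[\Big(1+\frac1{20r}\Big)^r-1\Big]<\frac18.$$
The same argument, with each $C_x$ replaced by the number $1$, gives the same bound for $Z'(y)\triangleq\mathbb E_x[\Psi-1]$. Since $\mathbb E_xC_x=0$, every bad $y$ satisfies
$$\mathbb E_x[\Psi\Phi]=1+Z'(y)-\omega_y^TZ(y)\theta_y\ge1-|Z'(y)|-\|Z(y)\|.$$
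Hölder's inequality and $\beta^{-1/(2r)}\le2$ now give
$$\mathbb E[\Psi\Phi]\ge\beta-\tfrac14\beta^{1-1/(2r)}\ge\beta/2\ge2^{-2r-1}.\tag{12}$$

*3) Upper bound on the correlation.* Let $f_x(y)\triangleq\chi_{\mathcal F}(z(x,y))$, and consider the matrix
$$Q(x,y)\triangleq f_x(y)\,\Psi(x,y)\,\Phi(x,y).$$
By (8) and the support property in Lemma 3,
$$Q(x,y)=\sum_{l:\,\Phi_l\ne0}\Big[\tfrac12\,\chi_{\mathcal F}\cdot(1-g_{v(l)}(\zeta,\cdot))\cdot q\Big]\big(z_{\mathcal F}(x,y)\big)\ \Phi_l(x,y).$$
By Lemma 4, each bracket is a combination of at most $2^r$ characters $\chi_{\mathcal J}$ with $|\mathcal J|\le|\mathcal F|-r/100$. The matrix $\chi_{\mathcal J}(z(x,y))$ has at most $\lambda^{|\mathcal J|}$ distinct rows. The rank of an entrywise product is at most the product of the ranks, so
$$\operatorname{rank}Q\le kD\,2^r\lambda^{|\mathcal F|-r/100}.\tag{13}$$

Let $\Pi$ be the orthogonal projection of $L^2(\mathcal Y)$ onto the row space of $Q$. The functions $f_x$, $x\in\mathcal X$, are orthonormal, so $\sum_x\|\Pi f_x\|^2\le\operatorname{rank}Q$. Since $|\Phi|\le2$, Parseval's identity gives $\mathbb E[Q^2]\le4\,\mathbb E[\Psi^2]\le4\cdot2^r$. Therefore
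$$\begin{aligned}\mathbb E[\Psi\Phi]^2=\big(\mathbb E_x\langle\Pi f_x,Q(x,\cdot)\rangle\big)^2&\overset{(a)}\le\frac{\operatorname{rank}Q}{|\mathcal X|}\,\mathbb E[Q^2]\\&\overset{(b)}\le\frac{4kD\,4^r}{\alpha}\,\lambda^{-r/100}\le2^{5r}\lambda^{-r/100},\end{aligned}$$
where $(a)$ is the Cauchy–Schwarz inequality and $(b)$ holds by (10) and (13). Since $\lambda=1600r^3$, this contradicts (12) for large $r$. ∎

## VI. Proof of Theorem 2

### A. Converse

Let $\mathbb T$ be the family of subsets of $[L]\setminus[2k]$ of size $\lfloor(L-2k)/2\rfloor$, so that $|\mathbb T|\ge2^{L-2k}/L$. For each map $\varphi:\mathbb T\to[2k]$, let $\mathbb A_\varphi$ be the structure with minimal authorized sets $\mathcal T\cup\{\varphi(\mathcal T)\}$, $\mathcal T\in\mathbb T$. Each set $\mathcal T\cup([2k]\setminus\{\varphi(\mathcal T)\})$ is unauthorized in $\mathbb A_\varphi$.

By adding independent coordinates to $X$, we may assume that all sources have dealer dimension exactly $k$. Define the *type* of a source as the set of pairs $(\mathcal T,i)\in\mathbb T\times[2k]$ such that
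$$\Sigma_{\mathcal T\cup\{i\}}\succeq\Sigma_{\mathcal T\cup([2k]\setminus\{i\})}.\tag{14}$$
By Lemma 2 with $\mathcal B_i=\mathcal T\cup\{i\}$, the type contains a pair $(\mathcal T,i)$ for every $\mathcal T$. By Lemma 1, a source that supports $\mathbb A_\varphi$ has no pair $(\mathcal T,\varphi(\mathcal T))$ in its type. Hence the sources of one type together support at most $(2k-1)^{|\mathbb T|}$ of the $(2k)^{|\mathbb T|}$ structures.

We now count the types of sources with participant dimension at most $D\triangleq D^\star(L,k)$. We may assume that $D\le2^L$. We use the following bound [19]: $s$ real polynomials of degree at most $\delta$ in $v$ variables realize at most $(8e\delta s)^v$ sign patterns in $\{-,0,+\}^s$.

There are at most $2^D$ choices of $(d_1,\dots,d_L)$. Fix one, and regard the at most $4D^2$ entries of the covariance matrix as variables. By the Schur complement formula, the entries of $\det(\operatorname{Cov}Y_{\mathcal B})\,\Sigma_{\mathcal B}$ are polynomials of degree at most $D+1$. After multiplication by two positive determinants, (14) is thus decided by the signs of fewer than $2^k$ principal minors of degree at most $k(2D+1)$. At most $4^L$ polynomials are involved in total, so there are $2^{O(LD^2)}$ types.

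Since every $\mathbb A_\varphi$ is supported,
$$(2k)^{|\mathbb T|}\le2^{O(LD^2)}(2k-1)^{|\mathbb T|}.$$
Using $\log\frac{2k}{2k-1}\ge1/L$, we obtain $D^2=\Omega(2^{L-2k}/L^3)$. This proves (2) and the lower bound in (3).

### B. Achievability

We build one source for small authorized sets and another for large ones.

*1) Small authorized sets.* Fix $s$, and let $X_0$ be a standard Gaussian. We use a Gaussian form of the construction in [20]. For each $\mathcal A\in\mathbb A$ with $|\mathcal A|\le s$, give fresh independent standard Gaussians to all but one member of $\mathcal A$, and give $X_0$ minus their sum to the last member.

Each such $\mathcal A$ determines $X_0$. An unauthorized set misses a member of every such $\mathcal A$, so $X_0$ is not in the span of its variables, and its estimation error is positive. Now add independent noise of variance $\eta$ to every variable handed out, which makes the source non-singular. The errors of unauthorized sets do not decrease, and those of the small authorized sets tend to zero with $\eta$.

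For small $\eta$, (1) thus holds whenever $|\mathcal A|\le s$. The dealer dimension is one, and the participant dimension is at most $L\sum_{i\le s}\binom Li$. Taking $s=L$ gives $D^\star(L,1)\le L2^L$.

*2) Large authorized sets.* Let $P$ be a real $p\times p$ orthogonal projection, $p\ge L$, of rank $k'$ and constant diagonal $\rho=k'/p$. Write $P_{lj}=h_l^Th_j$ with $h_l\in\mathbb R^{k'}$. Let $X'\sim\mathcal N(0,I_{k'})$, and let participant $l$ observe $h_l^TX'$ plus independent unit noise. Then $\Sigma_{\mathcal B}^{-1}=I+\sum_{j\in\mathcal B}h_jh_j^T$.

Given $\mathcal A\in\mathbb A$ and $\mathcal U\in\mathbb U$, pick $l\in\mathcal A\setminus\mathcal U$. Since $\sum_{j\ne l}P_{lj}^2=\rho-\rho^2$,
$$h_l^T(\Sigma_{\mathcal A}^{-1}-\Sigma_{\mathcal U}^{-1})h_l\ge\rho(2\rho-1)+\sum_{j\in\mathcal A\setminus\{l\}}P_{lj}^2.\tag{15}$$
If the right side is positive, then (1) holds for this pair.

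For $p=L$ and $k'=\lfloor L/2\rfloor+1$, such a projection exists by the Schur–Horn theorem, and $\rho>1/2$. Hence $D^\star(L,k)=L$ for $k>L/2$.

*3) Combination.* Let $k=\lfloor(1/2-\epsilon)L\rfloor$. Let $p=L+o(L)$ be the least prime with $p\ge L$ and $p\equiv1\pmod4$. For a set $\mathcal Q=-\mathcal Q\subseteq\mathbb Z_p$, the matrix
$$P^{\mathcal Q}_{lj}\triangleq\frac1p\sum_{\xi\in\mathcal Q}\cos\frac{2\pi\xi(l-j)}p$$
is a projection of rank $|\mathcal Q|$ with constant diagonal. Let $\mathcal Q$ be the set of non-zero squares. By the quadratic Gauss sum, the off-diagonal entries of $P^{\mathcal Q}$ are $(-1\pm\sqrt p)/(2p)$.

Let $k'$ be the largest even integer smaller than $k$. Choose $\mathcal Q'=-\mathcal Q'\subseteq\mathcal Q$ of size $k'$, and set $P\triangleq P^{\mathcal Q'}$. Then $\gamma\triangleq1/2-\rho=\epsilon+o(1)$. The rows of the projection $P^{\mathcal Q}-P$ have squared norm at most $\gamma$, so
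$$\Big(\sum_{j\in\mathcal A\setminus\{l\}}P_{lj}^2\Big)^{1/2}\ge\sqrt{|\mathcal A|-1}\;\frac{\sqrt p-1}{2p}-\sqrt\gamma.$$
This exceeds $\sqrt\gamma$ whenever
$$|\mathcal A|>s\triangleq1+\frac{16\gamma p^2}{(\sqrt p-1)^2}=16\epsilon L+o(L).$$
Since $\rho(1-2\rho)\le\gamma$, the right side of (15) is then positive.

Finally, take the independent product of this source and the source of step 1 with the same $s$. Its matrices $\Sigma_{\mathcal B}$ are block diagonal, so (1) holds for all pairs. The dealer dimension is $k'+1\le k$, and
$$D\le L+L\,2^{h_b(\min\{s/L,\,1/2\})L}.$$
This proves the upper bound in (3). ∎

## VII. Concluding Remarks

Gaussian sources with one-way communication can support every access structure, but in the worst case they need either about $L/2$ dimensions at the dealer or exponentially many at the participants. A similar obstruction applies to an explicit structure that a binary source handles with one bit per party.

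Several gaps remain. The two exponents in (3) differ by a factor of order $\log(1/\epsilon)$. The structures that give (2) are not explicit, and we do not know an explicit structure that requires superpolynomial $D$ when $k=(1/2-\epsilon)L$. Theorem 1 is asymptotic, and we have not optimized its constant or its exponent. Our converses do not cover protocols in which the participants may also send public messages.

## Appendix A: Proof of Lemma 1

*Necessity.* This is the classical comparison of Gaussian linear experiments [21]. After an invertible linear map, $Y_{\mathcal B}=H_{\mathcal B}X+W_{\mathcal B}$, where $W_{\mathcal B}\sim\mathcal N(0,I)$ is independent of $X$. Then $\Sigma_{\mathcal B}^{-1}=\Sigma_\emptyset^{-1}+H_{\mathcal B}^TH_{\mathcal B}$.

If $\Sigma_{\mathcal A}\succeq\Sigma_{\mathcal U}$, then $H_{\mathcal A}^TH_{\mathcal A}\preceq H_{\mathcal U}^TH_{\mathcal U}$, so $H_{\mathcal A}=GH_{\mathcal U}$ for some $G$ with $\|G\|\le1$. With fresh standard noise $W$, the vector $GY_{\mathcal U}+(I-GG^T)^{1/2}W$ has the same conditional law given $X$ as $Y_{\mathcal A}$. The pair $(S,M)$ depends on the source only through $X^n$, so $\mathcal U$ can run the decoder of $\mathcal A$ with the same error probability. Fano's inequality and Definition 2 then give
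$$\log|\mathcal S|\le H(S|M,Y^n_{\mathcal U})+o(1)\le1+o(1)\log|\mathcal S|+o(1).$$
Hence $R_s=0$.

*Sufficiency.* We use the following consequence of [4, Theorem 1], which also follows from [7]. Let $X'$ be a scalar, jointly Gaussian with $Y_{\mathcal A}$ and $Y_{\mathcal U}$, such that $\operatorname{Var}(X'|Y_{\mathcal A})<\operatorname{Var}(X'|Y_{\mathcal U})$. Then one public message $M'$ of finite rate yields a key $K\in\mathcal K$ of positive rate that $\mathcal A$ recovers with vanishing error probability, and $\log|\mathcal K|-H(K|M',Y_{\mathcal U}^n)\to0$.

Under (1), each pair $(\mathcal A,\mathcal U)$ has such a scalar $X'=\theta^TX$. Generate keys $K_{\mathcal A,\mathcal U}$ of a common positive rate, as bit strings, from disjoint groups of samples. Draw a uniform secret $S$ of the same length. Independently for each $\mathcal A$, split it uniformly as $S=\bigoplus_{\mathcal U}S_{\mathcal A,\mathcal U}$, and publish all $S_{\mathcal A,\mathcal U}\oplus K_{\mathcal A,\mathcal U}$. Every authorized set recovers $S$.

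Fix $\mathcal U$, and reveal to it all $S_{\mathcal A,\mathcal U'}$ with $\mathcal U'\ne\mathcal U$, which are jointly independent of $S$. Given these pieces and $S$, its views of the different groups are independent, and only the groups $(\mathcal A,\mathcal U)$ depend on $S$. The leakage is therefore at most
$$\sum_{\mathcal A\in\mathbb A}\big[\log|\mathcal K|-H(K_{\mathcal A,\mathcal U}\mid M'_{\mathcal A,\mathcal U},Y_{\mathcal U}^n)\big],$$
which vanishes. Leaving a constant fraction of the samples unused meets any constraint $R_p>0$ and keeps the secret rate positive. ∎

## Appendix B: Proof of Lemma 3

Define on $\mathcal H$ the symmetric bilinear form
$$[u,w]\triangleq\mathbb E[uw]-\mathbb E[uX]^T\,\Gamma^{-1}\,\mathbb E[wX].$$
The projection of $X$ onto $V_{\mathcal B}^\perp$ has covariance matrix $\Sigma_{\mathcal B}$. Hence the eigenvalues other than $1$ of the form restricted to $V_{\mathcal B}^\perp$ are those of $I-\Gamma^{-1/2}\Sigma_{\mathcal B}\Gamma^{-1/2}$. In particular, the form is positive definite on $V_{\mathcal B}^\perp$ exactly when $\mathcal B$ is accurate. Taking $\mathcal B=\emptyset$ shows that it is non-degenerate on $\mathcal H$, with $\kappa\le k$ negative eigenvalues.

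For each $y$, choose a non-zero $w_y\in V_{\mathcal B'_y}^\perp$ with $[w_y,w_y]\le0$. Its existence implies $\kappa\ge1$. For each $x$, Sylvester's law of inertia gives a negative definite subspace $T_x$ of dimension $\kappa$ that is $[\cdot,\cdot]$-orthogonal to $V_{\mathcal B_x}^\perp$.

Any negative definite subspace $T_0$ of dimension $\kappa$, together with its $[\cdot,\cdot]$-orthogonal complement, gives coordinates $(\theta,\omega)$ on $\mathcal H$, with $\theta\in\mathbb R^\kappa$, in which
$$[(\theta,\omega),(\theta',\omega')]=\omega^T\omega'-\theta^T\theta'.$$
In these coordinates, the negative definite subspaces of dimension $\kappa$ are exactly the graphs $\{(\theta,C\theta)\}$ with $\|C\|<1$. Let $C_x$ represent $T_x$. We claim that $T_0$ can be chosen so that $\sum_xC_x=0$.

Fix a basis $(t_{x,j})_j$ of each $T_x$. For a negative definite subspace $T$ of dimension $\kappa$, with a basis $(s_i)$ that is orthonormal for $-[\cdot,\cdot]$, set
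$$F(T)\triangleq\mathbb E_x\ln\big|\det\big([s_i,t_{x,j}]\big)_{i,j}\big|,$$
where $x$ is uniform. This does not depend on the choice of $(s_i)$. If $T$ is the graph of $C$ in the coordinates of any $T_0$, then
$$F(T)=\mathbb E_x\ln|\det(I-C^TC_x)|-\tfrac12\ln\det(I-C^TC)+\text{const}.$$
The first term is bounded below, because $|\det(I-C^TC_x)|\ge(1-\|C_x\|)^\kappa$. The second tends to $+\infty$ as $\|C\|\to1$. So $F$ has a minimizer, which we take as $T_0$. The derivative at $C=0$ then vanishes. It maps $C$ to $-\mathbb E_x\operatorname{tr}(C^TC_x)$, which proves the claim.

In these coordinates, scale $w_y=(\theta_y,\omega_y)$ so that $\|\theta_y\|=1\ge\|\omega_y\|$. Then
$$1-\omega_y^TC_x\theta_y=-[(\theta_y,C_x\theta_y),w_y].$$
Let $e_1,\dots,e_\kappa$ be the standard basis of $\mathbb R^\kappa$. The functional $-[(e_j,C_xe_j),\cdot\,]$ vanishes on $V_{\mathcal B_x}^\perp$, so it equals $\langle a_{x,j},\cdot\rangle$ for some $a_{x,j}\in V_{\mathcal B_x}$. Write $a_{x,j}=\sum_la_{x,j,l}$, where $a_{x,j,l}\in V_{\{l\}}$ and $a_{x,j,l}=0$ for $l\notin\mathcal B_x$. Define
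$$\Phi_l(x,y)\triangleq\sum_{j=1}^\kappa\theta_{y,j}\,\langle a_{x,j,l},w_y\rangle.$$
These matrices sum to $\Phi$. Each has rank at most $\kappa\dim V_{\{l\}}\le kd_l$. Finally, $\Phi_l(x,y)=0$ if $l\notin\mathcal B_x$, and also if $l\in\mathcal B'_y$, because $w_y$ is then orthogonal to $V_{\{l\}}$. ∎

## Appendix C: Proof of Lemma 4

For a vertex set $\mathcal W$, let $\sigma_{\mathcal W}\triangleq\prod_{v\in\mathcal W}\sigma_v$ and $g_{\mathcal W}\triangleq\prod_{v\in\mathcal W}g_v=\sigma_{\mathcal W}\chi_{\partial\mathcal W}$. Set $w\triangleq\lfloor\nu/4\rfloor=\lfloor r/6\rfloor$ and
$$q_0\triangleq\sum_{|\mathcal W|\le w}g_{\mathcal W}.$$
Since $g_vg_{\mathcal W}=g_{\mathcal W\triangle\{v\}}$, cancellation gives
$$(1-g_v)q_0=\sum_{|\mathcal W|=w,\ v\notin\mathcal W}\big(g_{\mathcal W}-g_{\mathcal W\cup\{v\}}\big).$$
By (7), every character on the right has degree at least $w/6$. After the coordinates in $\mathcal I$ are fixed, the degrees are still at least $w/6-r/100\ge r/100$.

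Let $\mathbb W$ be the family of sets $\mathcal W$ with $|\mathcal W|\le\nu/2$ and $\partial\mathcal W\subseteq\mathcal I$. By (7), its members have size at most $6|\mathcal I|\le w$, so $\mathbb W$ is a group under symmetric difference. Again by (7), the homomorphism $\mathcal W\mapsto\partial\mathcal W$ is injective on $\mathbb W$. Thus $\partial\mathcal W\mapsto\sigma_{\mathcal W}$ is a character of a subgroup of $2^{\mathcal I}$. Extending it to $2^{\mathcal I}$ gives $\zeta\in\{\pm1\}^{\mathcal I}$ with $\chi_{\partial\mathcal W}(\zeta)=\sigma_{\mathcal W}$ for all $\mathcal W\in\mathbb W$. The constant coefficient of $q_0(\zeta,\cdot)$ is then $|\mathbb W|$.

If two sets $\mathcal W,\mathcal W'$ of size at most $w$ contribute to the same coefficient of $q_0(\zeta,\cdot)$, then $\partial(\mathcal W\triangle\mathcal W')\subseteq\mathcal I$ and $|\mathcal W\triangle\mathcal W'|\le\nu/2$. Hence $\mathcal W\triangle\mathcal W'\in\mathbb W$, and every coefficient is a sum of at most $|\mathbb W|$ signs. The function $q\triangleq q_0(\zeta,\cdot)/|\mathbb W|$ has both required properties. ∎
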